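# A Sharp Data-Length Threshold for Robustly Exciting LPV Systems with Assignable Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven synthesis for affine linear parameter-varying (LPV) systems relies on a well-conditioned matrix of states, inputs, and their products with the scheduling signal. We determine how long one trajectory must be to provide it. Consider plants with $n$ states, $o(n)$ inputs, $\ell\ge1$ scheduling variables in a box, and polynomially bounded input and transition matrices. Suppose that every state direction can be reached with inverse-polynomial amplitude in $\nu$ steps. When $\min(n,\nu)$ is superlogarithmic in the problem size, the worst-case data length has a sharp threshold at $\ell n\nu$. For one plant of this class, every bounded-input trajectory of length $(1-\varepsilon)\ell n\nu$ gives an exponentially small singular value, and an exponentially small disturbance destroys the rank. Conversely, an online experiment that assigns the input and the scheduling obtains an inverse-polynomial least singular value from $(1+\varepsilon)\ell n\nu$ samples, without knowing the plant and under inverse-polynomial disturbances. For noise-free span-reachable plants with $m$ inputs, the shortest deterministic online experiment that guarantees full rank has exactly $(1+\ell)(n+m)+\ell n(n+1)/2$ samples.

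## I. Introduction

Gain-scheduled controllers for vehicles, aircraft and engines are commonly designed from LPV models, and recent methods replace the model by a recorded trajectory. Ma, Zhang, Liu, Hu and Shi [1] obtain event-triggered LPV controllers in this way from perturbed data. Their design starts from a rank condition on the data. To secure it, [1, Lemma 1] proposes a $\theta$-persistence of excitation ($\theta$-PoE) condition and the minimum length

$$\bar T=n(1+\ell)\big(1+m(1+\ell)\big)-1 .$$

We ask how short the trajectory can be if any experiment is allowed.

### A. Related Literature

For controllable linear time-invariant (LTI) systems, the fundamental lemma [2] turns input excitation into a rank condition, and [3] makes this quantitative. Online design attains full rank with $n+m$ noise-free samples [4]; see [5] for input–output data. Under bounded disturbances, [6] reaches any prescribed singular value by enlarging the input. Peregudin and Dinh [7] determine minimum durations for robust stabilization and show that slowly actuated plants need experiments as long as their time scale. Weak controllability can make learning exponentially hard [8]. All these results concern LTI plants.

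For LPV systems, the representation in [9] uses a rank test on the recorded data. Persistently exciting inputs for switched systems are constructed in [10], and the online design of [11] for bilinear systems is shown to terminate.

The closest quantitative result is that of Mania, Jordan and Recht [12], for systems that are linear in $N$ known features. Their method assumes stochastic noise and an informative initial record. It secures one useful sample per planned excursion, and its guarantee requires at least of order $N\log N$ excursions. We use the same planning principle, which goes back to [13]. We show that the right number of excursions for LPV systems is asymptotically $\ell n$, which is less than $N=(1+\ell)(n+m)$. Superposition of inputs and knowledge of the plant cannot reduce it in the worst case.

Our lower bounds adapt the combination lock of automata theory [14]. The upper bound refines the standard log-determinant argument [15].

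### B. Technical Contributions

- We find the exact length of the shortest deterministic online experiment that gives full rank for all noise-free span-reachable LPV plants (Theorem 1).
- For superlogarithmic $\min(n,\nu)$, we construct a well-reachable plant on which every bounded-input trajectory of length $(1-\varepsilon)\ell n\nu$ is exponentially ill-conditioned (Theorem 2).
- For plants with bounded transition matrices and $m=o(n)$, we match this length, including its constant, under small disturbances (Theorem 3 and Corollary 1). The main tool is a determinant inequality for trajectory segments (Lemma 1).

The upper bounds require that the experimenter can assign the scheduling. The lower bounds also apply when it is exogenous.

### C. Outline of This Paper

Section II states the problems and Section III solves them. Section IV compares the resulting lengths with earlier ones, and Section V concludes.

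### D. Notations

Norms are Euclidean or spectral, $\otimes$ is the Kronecker product, and $\mathrm{Col}$ stacks vectors. We write $\sigma_i$ for the $i$-th largest singular value and $\sigma_{\min}(\Theta)=\lambda_{\min}(\Theta\Theta^\top)^{1/2}$. Unless stated otherwise, $n,m,\ell\ge1$. We set

$$q=1+\ell,\qquad N=q(n+m),\qquad \bar p=\mathrm{Col}(1,p).$$

## II. Problem Formulation

### A. System Description

Consider the plant

$$x_{k+1}=A(p_k)x_k+B(p_k)u_k+\omega_k=Mz_k+\omega_k,\qquad z_k=\bar p_k\otimes\mathrm{Col}(x_k,u_k).$$

Here $A(p)=A_0+\sum_{i=1}^{\ell}p^{[i]}A_i$, the matrix $B(p)$ has the same form, and $M=[A_0,B_0,\dots,A_\ell,B_\ell]$. The state is measured. Up to the order of its rows, the data matrix of [1] is

$$\Theta_T=[z_0,\dots,z_{T-1}]\in\mathbb R^{N\times T}.$$

Let $E_0$ and $E_1$ be the coordinate projections with $E_0z_k=x_k$ and $E_1z_k=p_k^{[1]}x_k$.

**Assumption 1.** All trajectories satisfy $\|x_0\|\le1$, $\|u_k\|\le1$, $p_k\in\mathbb P=[-1,1]^\ell$ and $\|\omega_k\|\le\delta$.

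An *online experiment* chooses $(p_k,u_k)$ from the observations up to $x_k$. We will use that $\bar p\bar p^\top$ has average $I_q$ over the vertices of $\mathbb P$.

**Definition 1** (cf. [16]). Let $\mathcal R_j$ be the span of the states reached from zero in $j$ unperturbed steps. The plant is *span-reachable* if $\mathcal R_n=\mathbb R^n$.

We have $\mathcal R_{j+1}=M(\mathbb R^q\otimes(\mathcal R_j\times\mathbb R^m))$, so these spaces grow strictly until they become constant.

**Definition 2.** For an integer $\nu\ge1$ and a real $\beta\ge1$, the class $\mathcal C(\nu,\beta)$ consists of the plants with the following two properties.

- (C1) $\|B(p)\|\le\beta$ and $\|A(p_j)\cdots A(p_1)\|\le\beta$ for all $j$ and all scheduling values.
- (C2) For every unit vector $c$, some unperturbed trajectory from zero has $c^\top x_\nu\ge1/\beta$.

Since a trajectory can wait at zero, it suffices in (C2) to reach this value in at most $\nu$ steps.

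### B. Motivating Observation

The $\theta$-PoE condition does not by itself give the rank condition.

**Example 1.** Take $n=m=\ell=1$ and the controllable plant $x_{k+1}=(x_k+u_k)/2$. Let $x_0=1$, $\omega_k=0$, $p_k\in(0,1)$ and $u_k=p_kx_k$. Two rows of $\Theta_T$ then coincide.

Column $k$ of the depth-$L$ Hankel matrix of $\bar p_k\otimes u_k$ is $x_k\ne0$ times the vector with entries

$$p_{k+j}^{\,i}\prod_{l<j}\frac{1+p_{k+l}}2,\qquad i\in\{1,2\},\quad 0\le j<L .$$

These polynomials are linearly independent, as one sees from the largest $j$ in a relation. Concatenating $2L$ suitable scheduling windows therefore gives $\theta$-PoE of order $L$ for some $\theta>0$. For small $\delta$, this $\theta$ exceeds any fixed multiple of $\delta$. Hence [1, Lemma 1] fails as stated.

We claim no novelty for this caveat; as far as we recall, a similar one for input–output models appears in [9]. It leaves two questions.

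**Problem 1.** How many noise-free samples does a deterministic online experiment need to guarantee $\operatorname{rank}\Theta_T=N$?

**Problem 2.** How many samples are needed on $\mathcal C(\nu,\beta)$ to make $\sigma_{\min}(\Theta_T)$ inverse-polynomial in $N\nu\beta$, under disturbances of inverse-polynomial size?

## III. Minimum Data Lengths

### A. The Rank Condition Without Disturbances

**Theorem 1.** *Let $\delta=0$. The least $T$ for which a deterministic online experiment gives $\operatorname{rank}\Theta_T=N$ for every span-reachable plant and every initial state is*

$$T^\star=(1+\ell)(n+m)+\frac{\ell n(n+1)}2 .$$

*Proof.* Let $S$ be the span of the regressors collected so far. Call a step *idle* if its regressor already lies in $S$. Full rank takes exactly $N$ non-idle steps, so we count the idle ones.

*Upper bound.* Proceed in rounds while $S\ne\mathbb R^N$. A round starting at time $k$ applies a shortest continuation whose last regressor lies outside $S$. The data determine $M$ on $S$, so they determine which continuations qualify.

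Suppose that the round has more than $i$ idle steps, or that no such continuation exists. Then every continuation has $z_{k+i}\in S$. Subtracting the continuation with the same scheduling and zero input gives

$$\mathbb R^q\otimes(\mathcal R_i\times\mathbb R^m)\subseteq S .$$

Thus $\mathcal R_i\ne\mathbb R^n$, so $i<n$ and the round is well defined. Moreover $\dim\mathcal R_i\ge i$, and hence

$$\phi:=\dim S-\dim E_0S=\dim(S\cap\ker E_0)\ge qm+\ell i. \tag{1}$$

The quantity $\phi$ never decreases and is at most $qm+\ell n$.

Every round with an idle step increases $\phi$ by one. Indeed, its last regressor $z_t$ satisfies $x_t\in MS=\mathrm{span}(x_1,\dots,x_k)$. This span lies in $E_0S$ because $z_k\in S$. So $S$ grows while $E_0S$ does not.

By (1), at most $\ell(n-i)$ rounds have more than $i$ idle steps. Summing over $0\le i<n$ gives at most $\ell n(n+1)/2$ idle steps.

*Lower bound.* Put $V_j=\mathrm{span}(e_1,\dots,e_j)$ and $F_j=\mathbb R^q\otimes(V_j\times\mathbb R^m)$, with $F_{-1}=0$ and $e_{n+1}=0$. Start from $x_0=0$ and define $M$ on $S$ while the experiment runs.

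In phase $j=0,\dots,n$ we maintain $F_{j-1}\subseteq S\subsetneq F_j$, $MS\subseteq V_j$ and $x_k\in V_j$. At an idle step the response is already determined. At a non-idle step set $Mz_k=0$, unless $S+\mathbb Rz_k=F_j$. In that case set $Mz_k=e_{j+1}$ and end the phase.

If the experiment stops early, finish the definition by applying the same rule to arbitrary vectors of $F_j\setminus S$. The resulting plant produces the observed data. It satisfies $MF_j=V_{j+1}$ for $j<n$, so it is span-reachable.

Phase $j\ge1$ has $q$ non-idle steps, and the first $\ell$ of them reset the state to zero. After a reset, the next $j$ states lie in $V_0,\dots,V_{j-1}$. Their regressors lie in $F_{j-1}\subseteq S$. Hence at least $\sum_{j=1}^n\ell j$ idle steps precede full rank. ∎

**Remark 1.** The plant in this lower bound depends on the experiment. Theorem 1 therefore does not constrain designs that use randomness or know the plant. The next result does.

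### B. A Plant That No Short Experiment Excites

**Theorem 2.** *There is an absolute constant $c>0$, and for each $\varepsilon\in(0,1)$ a constant $C$, with the following property. Let $h=\min(n,\nu)\ge C\log(N\nu)$ and $\delta_*=e^{-c\varepsilon^3h}$. Then there is a plant in $\mathcal C(\nu,4N\nu)$, with $\|A(p)\|\le1$ and constant $B$, such that for $T\le(1-\varepsilon)\ell n\nu$:*

*(a) every unperturbed trajectory has $\sigma_{\min}(\Theta_T)\le\delta_*$;*

*(b) under one fixed memoryless disturbance law with $\|\omega_k\|\le\delta_*$, the vectors $\bar p_k\otimes x_k$, $k<T$, fail to span $\mathbb R^{qn}$ on every trajectory.*

The plant is a cascade of a slow memory, a lock and a tree. The last layer of the tree needs about $\ell n$ pulses to be excited. The lock passes one pulse at a time, and opening it erases the memory, which takes about $\nu$ steps to supply another.

*Proof.* **Step 1: Dimensions.** Set

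$$\eta=\varepsilon/20,\quad d=\lfloor\eta h\rfloor,\quad \tau=\nu-5d,\quad t_0=\tau-\lceil\eta\tau\rceil,\quad \tau_0=\tau-2\lceil\eta\tau\rceil .$$

For large $C$ we have $d\ge\log_2n+4$ and $(d+1)e^{-d/8}\le1/4$. Also $\tau>2d$ and $\tau_0\ge(1-8\eta)\nu$.

Define

$$w=\lfloor\ell(n-5d)/q\rfloor,\qquad D=\lceil\log_qw\rceil,\qquad w_j=\lceil wq^{j-D}\rceil .$$

Then $w_0=1$, $w_D=w$ and $w_j\le qw_{j-1}$. Summing the geometric series gives $n-5d-4\le\sum_{j=1}^Dw_j\le n-5d+D$. Therefore $g:=n-(2d+1)-\sum_{j=1}^Dw_j$ satisfies $g\ge2d$ and $g+D\le4d$.

**Step 2: The lock word.** Choose $\chi\in\{\pm1\}^g$ with $\chi_1=-1$ and

$$\#\{i\le d:\chi_i=-1\}\ge d/4,\qquad \#\{i\le d:\chi_i\ne\chi_{i+r}\}\ge d/4\quad(1\le r\le d). \tag{2}$$

For a uniformly random word, each count is binomial with parameters $d$ and $1/2$. By Hoeffding's inequality, each condition in (2) fails with probability at most $e^{-d/8}$. So at least a quarter of all words qualify.

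**Step 3: The plant.** Let $\mathcal L\subseteq\mathbb R^\tau$ be the space of real trigonometric polynomials of degree at most $d$ on $\mathbb Z/\tau\mathbb Z$. It has dimension $2d+1$ and is invariant under the cyclic shift $R$. Let $b$ be the orthogonal projection onto $\mathcal L$ of the unit impulse at $0$. Then $\|b\|\le1$ and $\langle\xi,R^tb\rangle=\xi(t)$ for $\xi\in\mathcal L$.

The element $f(t)=\cos^{2d}(\pi(t-t_0)/\tau)$ of $\mathcal L$ satisfies

$$\|f\|\le\sqrt\tau,\qquad f(t_0)=1,\qquad 0\le f(t)\le e^{-\eta^2d}\quad(0\le t\le\tau_0). \tag{3}$$

The last bound follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

The state consists of $\xi\in\mathcal L$, scalars $v^1,\dots,v^g$, and layers $y^j\in\mathbb R^{w_j}$ for $1\le j\le D$. Its dimension is $n$. With $a_{\pm1}(p)=(1\pm p^{[1]})/2$, $\rho=1-1/\tau$ and $y^0=v^g$, define

$$\begin{aligned}
\xi_{k+1}&=\rho\,a_{+1}(p_k)R\xi_k+b\,u_k^{[1]},\\
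v^1_{k+1}&=a_{\chi_1}(p_k)\langle f,\xi_k\rangle/\tau,\\
v^i_{k+1}&=a_{\chi_i}(p_k)\,v^{i-1}_k &&(2\le i\le g),\\
y^j_{k+1}&=q^{-1/2}\,\Pi_j(\bar p_k\otimes y_k^{j-1}) &&(1\le j\le D),
\end{aligned}$$

where $\Pi_j$ keeps the first $w_j$ coordinates. Since $\rho^2+1/\tau\le1$ and $\|\bar p\|^2\le q$, we have $\|A(p)\|\le1$. Thus (C1) holds.

**Step 4: Reachability.** Apply one unit pulse from rest and keep $p^{[1]}=1$. As $\chi_1=-1$, only the memory is nonzero, and $\xi_{t+1}=\rho^tR^tb$. For $t<\tau$ we have $\rho^t\ge1/4$. Hence every unit direction in $\mathcal L$ is reached with amplitude at least $1/(4\sqrt\tau)$.

Alternatively, from time $t_0+1$ let $p^{[1]}$ run through $\chi_1,\dots,\chi_g$. The first letter erases the memory. A single value $\gamma=\rho^{t_0}/\tau\ge1/(4\tau)$ then visits $v^1,\dots,v^g$.

Continue with independent uniform vertices of $\mathbb P$. After $j$ further steps only $y^j$ is nonzero, and its second moment is $\gamma^2q^{-j}I$. So every unit direction of that layer is reached with amplitude at least $\gamma q^{-D/2}$.

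All these trajectories take at most $\tau+g+D\le\nu$ steps. A unit vector has norm at least $n^{-1/2}$ on one of the blocks $\xi,v^i,y^j$, and signs can be reversed through the input. Since $q^D\le qw\le N$, property (C2) holds with $\beta=4N\nu$.

**Step 5: Pulses are far apart.** Consider any trajectory. By induction $\|\xi_k\|\le\tau$, so $|\langle f,\xi_k\rangle|/\tau\le\sqrt\tau$. Put

$$G_k=\prod_{i=1}^ga_{\chi_i}(p_{k+i-1}),\qquad o_k=G_k\,|\langle f,\xi_k\rangle|/\tau .$$

Then $\|y^D_{k+g+D}\|\le o_k$. We claim that

$$o_k\,o_{k+r}\le\delta_0^2:=2\tau e^{-\eta^2d}\qquad(1\le r\le\tau_0). \tag{4}$$

We use $0\le a_{\pm1}\le1$ and $a_{+1}a_{-1}\le1/4$.

Suppose that $r\le d$. For $i\le d$, the value $p_{k+r+i-1}$ enters $G_k$ with letter $\chi_{i+r}$ and enters $G_{k+r}$ with letter $\chi_i$. By (2), $G_kG_{k+r}\le4^{-d/4}$, which gives (4).

Suppose that $d<r\le\tau_0$. Expanding $\xi_{k+r}$ from time $k$ and using (3) gives

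$$|\langle f,\xi_{k+r}\rangle|/\tau\le\sqrt\tau\prod_{i=1}^da_{+1}(p_{k+i-1})+e^{-\eta^2d}.$$

By (2), $G_k$ times the displayed product is at most $4^{-d/4}$. Hence $o_ko_{k+r}\le\tau4^{-d/4}+\sqrt\tau e^{-\eta^2d}$, which again gives (4).

**Step 6: Counting.** Call $k<T$ *exceptional* if $k<g+D$ or $o_{k-g-D}>\delta_0$. By (4), the number of exceptional instants is at most

$$4d+1+T/\tau_0\le5d+(1-12\eta)\ell n\le(1-7\eta)\ell n .$$

On the other hand, $qw>\ell(n-5d-2)\ge(1-6\eta)\ell n$. So some unit vector $\zeta\in\mathbb R^{qw}$ is orthogonal to $\bar p_k\otimes y_k^D$ at all exceptional instants.

At every other instant $\|y^D_k\|\le\delta_0$. Therefore

$$\sigma_{\min}(\Theta_T)\le\sqrt{qT}\,\delta_0\le\sqrt2\,N\nu\,e^{-\eta^2d/2}.$$

For $c=1/20000$ and large $C$, this is at most $\delta_*$. This proves (a).

For (b), let the disturbance cancel the next value of $y^D$ whenever its norm is at most $\delta_0$. No other state is affected, because $y^D$ feeds nothing. Then $\zeta^\top(\bar p_k\otimes y^D_k)=0$ for all $k<T$. ∎

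**Remark 2.** As usual for combination locks, a signal fixed in advance does much worse. For a given scheduling sequence, $G_k$ has average $2^{-g}\le4^{-d}$ over all words. If $T<2^d/4$, Markov's inequality and a union bound give a qualifying word with $G_k\le2^{-d}$ throughout. Then $o_k\le\delta_0$, and the conclusion of (b) holds for every input. So a condition on $(p,u)$ alone cannot guarantee full rank on this class, at disturbance level $\delta_*$, before a time exponential in $h$.

### C. A Matching Online Experiment

Counting one new direction per excursion would give about $N\nu$ samples. To reach $(N-n)\nu$, we need a quantitative substitute for the difference of dimensions in (1). The following inequality supplies it.

Fix an integer $s\ge1$, put $L=3s+2$, and number coordinates from $0$. Identify $\mathbb R^L$ with the polynomials in $t$ of degree less than $L$. Let $J_0,J_1:\mathbb R^L\to\mathbb R^{L+1}$ be inclusion and multiplication by $t$. Let $J_2=J_0P$, where $P$ is diagonal and

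$$|P_{jj}|\le1\ \ (j\le s),\qquad P_{2s+1,2s+1}=1,\qquad P_{jj}=0\ \text{ for all other } j>s. \tag{5}$$

We use the Łojasiewicz inequality [17, Cor. 2.6.7]. If $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ implies $G=0$, then $|G|^a\le a'|F|$ for some constants $a,a'>0$.

**Lemma 1.** *There is $C_s>0$, depending only on $s$, with the following property. Let $H\succeq I_L$, $H'\succeq I_{L+1}$ and $\kappa\ge2$ satisfy*

$$J_i^\top H'J_i\preceq\kappa H\quad(i=0,1,2),\qquad H_{ss}\ge\|H\|/\kappa .$$

*Then*

$$\|H\|\det H'\le\kappa^{C_s}(\det H)^{1+2/s}.$$

*Proof.* **Step 1: Expansion of subspaces.** Let $U\subseteq\mathbb R^L$ have dimension $b=L-r\ge1$, and put $V=J_0U+J_1U+J_2U$. We show that

$$\dim V\ge b+1,\qquad\text{and}\qquad \dim V\ge b+2\ \text{ if } r\le s \text{ and } t^s\notin U. \tag{6}$$

The degrees of the nonzero elements of $U$ form a set $\mathcal I$ of size $b$. Those of $V$ include $\mathcal I\cup(\mathcal I+1)$. This gives the first claim.

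Suppose that $\dim V=b+1$. Then $\mathcal I=\{a,\dots,a+b-1\}$ for some $a\le r$, and $U$ consists of all elements of $V$ of degree below $a+b$. Take $\psi\in U$ of degree $a$. By induction, $U$ has basis $\psi,t\psi,\dots,t^{b-1}\psi$, and $V=U+\mathbb Rt^b\psi$. (This step is familiar from linear versions of Vosper's theorem [18].)

If $r\le s$, then $t^{2s+1-a}\psi$ lies in $U$, and its monomials have degrees in $[s+1,2s+1]$. By (5), $J_2$ maps it to a nonzero multiple of $t^{2s+1}$. So $\psi$ divides $t^{2s+1}$ and is a monomial. Since $a\le s\le a+b-1$, we get $t^s\in U$. This proves (6).

**Step 2: Quantitative expansion.** Let $Q$ be a matrix whose columns are an orthonormal basis of $U$. Put $\mathcal J=[J_0Q,J_1Q,J_2Q]$ and $\vartheta=\mathrm{dist}(t^s,U)$. For each $r$, the pairs $(Q,P)$ form a compact semialgebraic set. Compactness, (6) and the Łojasiewicz inequality give

$$\sigma_{b+1}(\mathcal J)\ge c_1,\qquad \sigma_{b+2}(\mathcal J)\ge c_1\vartheta^{c_2}\ \text{ if }1\le r\le s, \tag{7}$$

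where $c_1,c_2>0$ depend only on $s$.

**Step 3: Eigenvalues.** Let $\mu_i$ and $\mu_i'$ be the eigenvalues of $H$ and $H'$ in decreasing order. Take $U$ spanned by eigenvectors for $\mu_{r+1},\dots,\mu_L$. Then $\mathcal J^\top H'\mathcal J\preceq3\kappa\mu_{r+1}I$. Apply the Courant–Fischer theorem to the span of the first $i$ left singular vectors of $\mathcal J$. This gives

$$\sigma_i(\mathcal J)^2\,\mu'_{L+2-i}\le3\kappa\mu_{r+1}. \tag{8}$$

Below, $K$ denotes a power of $\kappa$ whose exponent depends only on $s$ and may increase from line to line. Taking $i=b+1$ in (8), for each $r$, yields

$$\mu'_j\le K\mu_j\qquad(1\le j\le L). \tag{9}$$

We also have

$$\mu'_r\le K\mu_{r+1}\qquad(1\le r\le s). \tag{10}$$

If $\vartheta^2\ge1/(2\kappa)$, this follows from (7) and (8) with $i=b+2$. Otherwise, $\mu_1/\kappa\le H_{ss}\le\mu_{r+1}+\vartheta^2\mu_1$ gives $\mu_1\le2\kappa\mu_{r+1}$, and (10) follows from (9).

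Multiply (10) for $r\le s$, (9) for $s<j\le L$, and the bound $\mu'_{L+1}\le\mu'_{s+1}\le K\mu_{s+1}$. The result is

$$\det H'\le K^{L+1}\det H\cdot\mu_{s+1}^2/\mu_1 .$$

Finally, $\mu_{s+1}\le(\det H)^{1/s}$ because $H\succeq I$. ∎

Given $\varepsilon\in(0,1)$, take $s=1+\lceil5/\varepsilon\rceil$ and set

$$T_1=3N(\nu+L),\qquad \Omega=5q\beta^4T_1^3,\qquad \alpha=\frac1{6\nu\sqrt q\,\beta^3},$$

$$\kappa=\Omega/\alpha^2,\qquad \lambda=\Omega\,\kappa^{-s(C_s+1)},\qquad \bar\delta=\sqrt{\lambda/T_1}.$$

Note that $\lambda\le\alpha^2\le1$ and $\bar\delta\le\alpha/2$.

**Procedure 1.** Start with $\Gamma=\lambda I_N$. While $\Gamma$ has a unit eigenvector $\zeta$ with eigenvalue below $2\lambda$, perform the following round.

1. Apply $(p,u)=(0,0)$ for $s$ steps.
2. Select a model $\hat M\in\mathcal C(\nu,\beta)$ with $\|x_{j+1}-\hat Mz_j\|\le\bar\delta$ for all past $j$. Select a signal of length $\nu+1$ whose model response from the present state ends with a regressor $\hat z$ satisfying $|\zeta^\top\hat z|\ge1/\beta$.
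3. Apply this signal up to and including the first instant $k$ at which $z_k^\top\Gamma^{-1}z_k\ge\alpha^2/\lambda$.
4. At the instants $k+1,\dots,k+2s+1$, apply $(p,u)=(0,0)$, except that $p^{[1]}_{k+s+1}=1$.
5. Add $ZZ^\top$ to $\Gamma$, where $Z=[z_{k-s},\dots,z_{k+2s+1}]$.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $C$ such that the following holds for all $n,m,\ell,\nu,\beta$, with $\sigma=(N\nu\beta)^{-C}$. On every plant in $\mathcal C(\nu,\beta)$, and for all disturbances with $\delta\le\sigma$, Procedure 1 stops at a time $T$ with*

$$T\le(1+\varepsilon)\big(\ell n+(1+\ell)m\big)(\nu+C),\qquad \sigma_{\min}(\Theta_T)\ge\sigma .$$

*Proof.* Choose $C\ge L$, depending only on $\varepsilon$, so that $\sigma\le\bar\delta$. A round lasts at most $\nu+L$ steps, so the first $3N$ rounds end by time $T_1$. We consider only these rounds and show that the procedure stops within them.

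By (C1), $\|x_k\|\le\beta^2(1+2k)$. Therefore

$$\lambda+\sum_{k<T_1}\|z_k\|^2\le\Omega. \tag{11}$$

Averaging $A(p)A(p)^\top+B(p)B(p)^\top$ over the vertices gives $\|M\|^2\le2\beta^2$. The same bound holds for $\hat M$.

**Step 1: Each round is well defined.** The true plant is an admissible model in item 2. Write

$$\zeta^\top(\bar p\otimes\mathrm{Col}(x,u))=c_x(p)^\top x+c_u(p)^\top u .$$

The vertex average of $\|c_x\|^2+\|c_u\|^2$ is one, so $\|c_x\|+\|c_u\|\ge1$ at some vertex. By (C2), some model trajectory from zero ends with $\zeta^\top\hat z\ge\|c_x\|/\beta+\|c_u\|\ge1/\beta$. From the present state, either this input or its negative meets the requirement of item 2.

Suppose that the test in item 3 fails at all $\nu+1$ instants. Put $\Delta=M-\hat M$. Consistency with the past data gives

$$\Delta\Gamma\Delta^\top\preceq(8\beta^2\lambda+4T_1\bar\delta^2)I\preceq12\beta^2\lambda I .$$

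At these instants we thus have $\|\Delta z_j+\omega_j\|\le4\beta\alpha$ and $|\zeta^\top z_j|\le\sqrt2\,\alpha$. The prediction error starts at zero and obeys

$$x_{j+1}-\hat x_{j+1}=\hat A(p_j)(x_j-\hat x_j)+\Delta z_j+\omega_j .$$

After $\nu$ steps its norm is at most $4\nu\beta^2\alpha$. Hence $|\zeta^\top\hat z|\le\sqrt2\,\alpha+4\nu\sqrt q\,\beta^2\alpha<1/\beta$, a contradiction.

**Step 2: Each round raises a potential.** For the analysis, start with $\Sigma=\lambda I_n$ and add $XX^\top$ in each round, where $X=[x_{k-s},\dots,x_{k+2s+2}]$. Between rounds,

$$E_0\Gamma E_0^\top\preceq\Sigma,\qquad E_1\Gamma E_1^\top\preceq\Sigma,\qquad M\Gamma M^\top\preceq4\beta^2\Sigma. \tag{12}$$

The last inequality uses $Mz_j=x_{j+1}-\omega_j$ and $T_1\bar\delta^2=\lambda$.

Using $\Gamma$ and $\Sigma$ before the update, put

$$H=I+Z^\top\Gamma^{-1}Z,\qquad H'=I+X^\top\Sigma^{-1}X .$$

The update multiplies $\det\Gamma$ by $\det H$ and $\det\Sigma$ by $\det H'$.

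Let $P$ be the diagonal matrix of the values of $p^{[1]}$ on the segment. By item 4, it satisfies (5). If $W$ collects the disturbances on the segment, then

$$XJ_0=E_0Z,\qquad XJ_1=MZ+W,\qquad XJ_2=E_1Z .$$

For any matrix $F$, the inequalities $F\Gamma F^\top\preceq a\Sigma$ and $F^\top\Sigma^{-1}F\preceq a\Gamma^{-1}$ are equivalent. Also $W^\top\Sigma^{-1}W\preceq I$. So (12) gives

$$J_i^\top H'J_i\preceq8\beta^2H\preceq\kappa H\qquad(i=0,1,2).$$

Item 3 and (11) give $\Omega/(\kappa\lambda)\le H_{ss}\le\|H\|\le\Omega/\lambda$. Thus Lemma 1 applies.

Put $\Lambda=\log(\Omega/\lambda)=s(C_s+1)\log\kappa$. By Lemma 1, the potential

$$\Phi=(1+2/s)\log\det(\Gamma/\lambda)-\log\det(\Sigma/\lambda)$$

increases in each round by at least $\Lambda-(C_s+1)\log\kappa=(1-1/s)\Lambda$.

**Step 3: The potential is bounded.** Initially $\Phi=0$. Fischer's determinant inequality, (11) and (12) give

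$$\log\det(\Gamma/\lambda)\le\log\det(\Sigma/\lambda)+(N-n)\Lambda .$$

Also $\log\det(\Gamma/\lambda)\le N\Lambda\le2(N-n)\Lambda$, because $\ell\ge1$. Hence $\Phi\le(1+4/s)(N-n)\Lambda$. The number of completed rounds is therefore at most

$$\frac{s+4}{s-1}(N-n)\le(1+\varepsilon)(N-n)<2N .$$

So the procedure stops, and $N-n=\ell n+qm$ gives the stated length. The recorded segments are disjoint, so at the stopping time

$$\Theta_T\Theta_T^\top\succeq\Gamma-\lambda I\succeq\lambda I\succeq\sigma^2I. \qquad∎$$

**Remark 3.** Theorem 3 bounds the number of samples only. We do not claim that item 2 can be carried out efficiently, and the exponent $C$ is not explicit.

### D. The Threshold and Its Meaning for Synthesis

**Corollary 1.** *Let the parameters vary so that $m=o(n)$, $\min(n,\nu)/\log(N\nu)\to\infty$ and $4N\nu\le\beta\le(N\nu)^{O(1)}$. Fix $\varepsilon\in(0,1)$. Then eventually:*

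*(a) one online experiment of length at most $(1+\varepsilon)\ell n\nu$ achieves $\sigma_{\min}(\Theta_T)\ge(N\nu)^{-O(1)}$ on all of $\mathcal C(\nu,\beta)$, for all disturbances below a level $(N\nu)^{-O(1)}$;*

*(b) for some plant in $\mathcal C(\nu,\beta)$, the largest $\sigma_{\min}(\Theta_T)$ over all unperturbed trajectories of length at most $(1-\varepsilon)\ell n\nu$ decays faster than every power of $N\nu$.*

*Proof.* Part (a) is Theorem 3 with $\varepsilon/2$, since $qm\le2\ell m=o(\ell n)$ and $\nu\to\infty$. Part (b) is Theorem 2(a). ∎

**Remark 4.** The equality constraint in [1, Theorem 2] requires the vectors $\bar p_k\otimes x_k$ to span $\mathbb R^{qn}$. It is infeasible on the data of Theorem 2(b), so the event-triggered design built on it cannot start.

Without prior knowledge of the plant, no other certificate for a scheduled gain can succeed on these data. There is a nonzero affine function $c(p)$ with $c(p_k)^\top x_k=0$ for all $k<T$. Hence $A(p)+vc(p)^\top$ explains the data with the same disturbance, for every $v\in\mathbb R^n$. Fix $p$ with $c(p)\ne0$. For any gain $K(p)$, the trace of the frozen closed-loop matrix is unbounded in $v$, so some consistent closed loop is unstable.

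In contrast, the data of Theorem 3 determine the plant accurately. Every model whose residual matrix satisfies the bound $WW^\top\preceq T\delta^2I$ of [1] lies within $2\sqrt T\delta/\sigma$ of $M$.

## IV. Illustrative Examples

**Example 2.** The table compares the length proposed in [1] with the exact noise-free online length of Theorem 1. The first two rows use the dimensions of the stabilization example and the augmented vehicle example in [1].

| $(n,m,\ell)$ | Rows $N$ | $\bar T$ in [1] | $T^\star$ |
|---|---|---|---|
| $(2,1,2)$ | 9 | 23 | 15 |
| $(3,1,1)$ | 8 | 17 | 14 |
| $(7,1,1)$ | 16 | 41 | 44 |
| $(50,1,1)$ | 102 | 299 | 1377 |

In the first two cases an online experiment improves on $\bar T$. For $m=\ell=1$ and every $n\ge7$, no deterministic experiment of length $\bar T$ works for all span-reachable plants.

**Example 3.** Consider a single-input LTI plant ($\ell=0$) satisfying (C2). Then $\sum_{j<\nu}|c^\top A^jB|\ge1/\beta$ for every unit vector $c$. One unperturbed impulse response from rest therefore gives

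$$\sigma_{\min}(\Theta_{\nu+1})\ge\frac1{\beta\sqrt\nu}.$$

For $\nu=n$ this takes $n+1$ samples. By Corollary 1, a single scheduling variable raises the worst-case threshold to $n^2$, although the data matrix has only $2n+2$ rows. For $\nu=n^2$ the threshold is $n^3$, which exceeds the number of unknown coefficients by a factor of order $n$.

## V. Conclusion

With assignable scheduling, a deterministic guarantee of full rank for noise-free span-reachable LPV plants costs exactly $\ell n(n+1)/2$ samples beyond the number of rows. In the regime of Corollary 1, a guarantee of inverse-polynomial conditioning has its threshold at $\ell n\nu$ samples, whether or not the plant is known.

Both results are worst-case statements. The plant of Theorem 2 relies on time-varying scheduling for its reachability, and plants with well-controllable frozen models may need fewer data. Matching upper bounds for exogenous scheduling, and robust bounds for exponentially unstable plants, are not addressed here.

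## References

[1] R. Ma, S. Zhang, W. Liu, Z. Hu, and P. Shi, "Learning event-triggered controllers for linear parameter-varying systems from data," arXiv:2506.08366.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, pp. 325–329, 2005.

[3] J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Systems Letters*, vol. 7, pp. 1243–1248, 2023.

[4] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, pp. 319–324, 2022.

[5] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," *Systems & Control Letters*, vol. 197, 106045, 2025.

[6] Y. Wang, J. Lu, and D. W. C. Ho, "Beyond full row rank: Online input design for data-driven control," arXiv:2612.03118.

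[7] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187.

[8] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *IEEE Conference on Decision and Control*, 2021.

[9] C. Verhoek, I. Markovsky, S. Haesaert, and R. Tóth, "A behavioral approach for LPV data-driven representations," *IEEE Transactions on Automatic Control*, vol. 71, no. 3, pp. 1616–1629, 2026.

[10] M. Petreczky and L. Bako, "On the notion of persistence of excitation for linear switched systems," *Nonlinear Analysis: Hybrid Systems*, vol. 48, 101308, 2023.

[11] Z. Yuan and J. Cortés, "Data-driven optimal control of bilinear systems," *IEEE Control Systems Letters*, vol. 6, pp. 2479–2484, 2022.

[12] H. Mania, M. I. Jordan, and B. Recht, "Active learning for nonlinear system identification with guarantees," arXiv:2006.10277.

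[13] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, pp. 209–232, 2002.

[14] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[16] M. Petreczky, R. Tóth, and G. Mercère, "Realization theory for LPV state-space representations with affine dependence," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, 2017.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] C. Bachoc, O. Serra, and G. Zémor, "An analogue of Vosper's theorem for extension fields," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 163, 2017.
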